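\documentclass[12pt]{article}
\usepackage{latexsym,amssymb,amsmath}

\newcommand{\E}{\mathbb{E}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\real}{\mathbb{R}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Co}{\mathrm{co}}
\newcommand{\ch}{\mathrm{ch}}
\newcommand{\ve}[1]{\mathbf{#1}}
\newcommand{\RDs}{\mathcal{RD}^{*}}
\newcommand{\RDin}{\mathcal{RD}_{\mathrm{in}}}
\newcommand{\prf}{\noindent{\bf Proof}: }
\newcommand{\done}{\hfill$\Box$\medskip}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}

\title{A Short Converse for the Gaussian Many-Help-One Problem
with Tree Structure}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Several encoders separately compress jointly Gaussian memoryless scalar
sources, and a decoder estimates one of the sources under mean squared
error. Tavildar, Viswanath and Wagner proved that if the sources can be
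embedded in a Gauss-Markov tree, then Gaussian quantization and binning,
with time sharing, attains the whole rate-distortion region. We give a
short proof of their theorem. An arbitrary code assigns an information
budget to each node of the tree. Taking the encoders one at a time, we
sharpen each Gaussian test channel until some budget on its path to the
root is used up. For any nonnegative weights, a suitable order of the
encoders yields a scheme that is no worse than the code in both
distortion and weighted sum rate. The argument covers all finite trees,
encoders at arbitrary nodes, and singular covariances, with no reduction
to binary trees and no limiting argument.
\end{abstract}

\section{Introduction}

This paper concerns the ``many-help-one'' problem of Gaussian distributed
source coding, in which many terminals communicate so that a single
source can be estimated. The problem has four ingredients:
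\begin{itemize}
\item {\em Sources}: A zero-mean Gaussian vector $(y_1,\ldots,y_N)$ is
drawn independently at each of $n$ instants.
\item {\em Encoders}: The $i$th encoder sees only the $n$ samples of
$y_i$, and describes them with $nR_i$ nats.
\item {\em Decoder}: From the $N$ descriptions, the decoder must estimate
the samples of $y_1$ with mean squared error at most $d$ per sample.
\item {\em Problem statement}: Find the tuples $(R_1,\ldots,R_N,d)$ for
which this can be done.
\end{itemize}

Tavildar, Viswanath and Wagner \cite{TVW} solved the problem for sources
that can be embedded in a Gauss-Markov tree. For these sources the
rate-distortion region is the closed convex hull of the Berger-Tung inner
bound with Gaussian test channels. The inner bound is classical, so the
content of the theorem is its converse.

We prove the converse by turning a given code directly into Gaussian test
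channels. The new step is a greedy rule (Lemma~\ref{lemma:match}), which
is verified by one induction over the tree. Beyond the basic properties
of entropy and the separating hyperplane theorem, the converse uses only
the maximum-entropy property of the Gaussian and Stam's inequality.
Section~\ref{sec:tree} treats the estimation of the root of an arbitrary
Gauss-Markov tree, which includes \cite[Theorem~1]{TVW}.
Section~\ref{sec:mho} reads off the many-help-one result,
\cite[Theorem~3]{TVW}. Section~\ref{sec:compare} says which parts of the
original argument are kept and which are no longer needed.

\section{The Tree Structure Problem}\label{sec:tree}

It is convenient to let the encoders sit anywhere in the tree, without
requiring that one of them observe the variable to be estimated. We
proceed in this order:
\begin{itemize}
\item the source model and the coding problem are set up in
Sections~\ref{sec:gm} and~\ref{sec:problem};
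\item a corner point of the inner bound is expressed through a recursion
on the tree (Section~\ref{sec:inner});
\item every code is shown to obey an inequality version of the recursion,
and every solution of the inequalities is shown to be dominated by a
solution of the recursion (Section~\ref{sec:outer});
\item a separating hyperplane finishes the proof
(Section~\ref{sec:main}).
\end{itemize}

\subsection{Gauss-Markov Trees}\label{sec:gm}

Let $V$ be the node set of a finite tree, and let $\ve{x}=(x_v)_{v\in V}$
be a zero-mean Gaussian vector, possibly with singular covariance. We
call $\ve{x}$ a {\em Gauss-Markov tree} if, for every $v$, the components
left by deleting $v$ carry sets of variables that are conditionally
independent given $x_v$.

Fix any node $o$ as the root. Write $p(v)$ for the parent of $v$,
$\ch(v)$ for its set of children, and $T(v)$ for the set consisting of
$v$ and its descendants. Any variable indexed by $p(o)$ is zero by
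convention.

\begin{claim}
There are real numbers $a_v$ and independent zero-mean Gaussian noises
$z_v$, possibly of variance zero, such that
\begin{equation}\label{eq:model}
x_v=a_vx_{p(v)}+z_v,\qquad v\in V.
\end{equation}
\end{claim}
\prf Put $z_o=x_o$, and list the nodes with parents before children. The
nodes listed before $v\ne o$ include $p(v)$ and lie outside $T(v)$. So the
conditional mean of $x_v$ given the earlier variables is
$\E[x_v|x_{p(v)}]$, a multiple of $x_{p(v)}$. The residual $z_v$ is
independent of the earlier variables, hence of the earlier residuals.
\done

\subsection{Problem Statement}\label{sec:problem}

Encoder $i\in\{1,\ldots,N\}$ sits at a node $v_i$ and observes
$y_i=x_{v_i}$. These nodes are arbitrary and need not be distinct. The
capitals $X_v,Z_v,Y_i\in\real^n$ denote blocks of $n$ i.i.d.\ copies of
the model, and logarithms are natural. A code {\em achieves}
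$(\ve{R},d)=(R_1,\ldots,R_N,d)$ if each message $C_i$ is a function of
$Y_i$ taking at most $e^{nR_i}$ values, and some function $\hat X$ of the
messages satisfies $\E\|X_o-\hat X\|^2\le nd$. Let $\RDs$ be the closure
of the set of tuples achieved at some block length.

The following cases have been solved before:
\begin{itemize}
\item the problem with one helper, by Oohama \cite{Oohama97};
\item observations that are conditionally independent given the root (the
CEO problem), by Oohama \cite{Oohama05} and by Prabhakaran, Tse and
Ramchandran \cite{PTR};
\item a complete binary tree with an encoder at each leaf, by Tavildar,
Viswanath and Wagner \cite{TVW}, who also reduce general trees to this
case.
\end{itemize}
For observations attached along a chain, Oohama \cite{Oohama09} finds the
sum rate, and finds the whole region under a condition on the noise
variances. The only earlier proof we know that covers all trees is the
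one in \cite{TVW}.

\subsection{Analog-Digital Separation Strategy}\label{sec:inner}

In the separation strategy, each encoder applies a Gaussian vector
quantizer and bins the output. The quantizers are modeled by test
channels $u_i=\alpha_iy_i+w_i$, where the $\alpha_i$ are constants and the
$w_i$ are zero-mean Gaussians, independent of one another and of
$\ve{x}$. Let $\RDin$ be the set of $(\ve{R},d)$ for which some such
$\ve{u}$ satisfies $\Var(x_o|\ve{u})\le d$ and
\begin{equation}\label{eq:BT}
\sum_{i\in A}R_i\ \ge\ I(\ve{y}_A;\ve{u}_A|\ve{u}_{A^c})
\qquad\text{for all }A\subseteq\{1,\ldots,N\}.
\end{equation}
Write $\Co(\cdot)$ for the closed convex hull. As in \cite{TVW},
achievability is the following classical result, which needs no tree
structure.

\begin{lemma}[Berger-Tung inner bound \cite{Berger,Tung}]\label{lemma:BT}
$\Co(\RDin)\subseteq\RDs$.
\end{lemma}

\subsubsection{A Normal Form}

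\begin{claim}\label{claim:normal}
It suffices to prove $\RDs=\Co(\RDin)$ for models \eqref{eq:model} in
which every $z_v$ has variance one.
\end{claim}
\prf If $x_o=0$, both regions are the nonnegative orthant. Otherwise,
whenever $z_v=0$, substitute $x_v=a_vx_{p(v)}$ into the equations of the
children of $v$, attach these children to $p(v)$, and delete $v$. Then
divide each surviving $x_v$ by the standard deviation of $z_v$. This gives
a model \eqref{eq:model} with unit noise variances in which each $y_i$ is
a multiple of a node variable.

Scaling $x_o$ scales $d$ in the same way in $\RDs$ and $\RDin$.
Multiplying $y_i$ by a nonzero constant changes neither region. An encoder
with $y_i=0$ can be dropped, since in both regions it contributes only a
free coordinate $R_i\ge0$. \done

{\em From now on all noise variances equal one}, except in the statements
of Theorems~\ref{thm:tree} and~\ref{thm:mho}.

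\subsubsection{Corner Points of $\RDin$}

Given precisions $\lambda_1,\ldots,\lambda_N\in[0,\infty)$ and a {\em
stage} $j\in\{0,\ldots,N\}$, define, from the leaves toward the root,
\begin{equation}\label{eq:g}
g_v(j)=1+\sum_{i\le j:\ v_i=v}\lambda_i
+\sum_{c\in\ch(v)}a_c^2\Big(1-\frac1{g_c(j)}\Big).
\end{equation}
Then $g_v(j)\ge g_v(0)=1$, and $g_v(j)$ involves only those $\lambda_i$
with $i\le j$ and $v_i\in T(v)$.

\begin{lemma}\label{lemma:corner}
For all precisions $\lambda_1,\ldots,\lambda_N$, there is a point
$(\tilde{\ve{R}},\tilde d)\in\RDin$ with
\begin{equation}\label{eq:corner}
\tilde d=\frac1{g_o(N)},\qquad
\sum_{i>j}\tilde R_i=\frac12\sum_{v\in V}\log\frac{g_v(N)}{g_v(j)}
\quad(0\le j<N).
\end{equation}
\end{lemma}
\prf Take $u_i=\sqrt{\lambda_i}\,y_i+w_i$ with $w_i$ standard normal. Put
$\tilde d=\Var(x_o|\ve{u})$ and
\[
\tilde R_i=I(\ve{x};u_i|u_1,\ldots,u_{i-1})
=h(u_i|u_1,\ldots,u_{i-1})-h(w_i).
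\]
Since conditioning reduces entropy,
$\sum_{i\in A}\tilde R_i\ge h(\ve{u}_A|\ve{u}_{A^c})-h(\ve{w}_A)$, which
is \eqref{eq:BT}.

The inverse covariance matrix of $\ve{x}$ given $u_1,\ldots,u_j$ has the
quadratic form
\[
\sum_v\big(\xi_v-a_v\xi_{p(v)}\big)^2+\sum_{i\le j}\lambda_i\xi_{v_i}^2
=\sum_v g_v(j)\Big(\xi_v-\frac{a_v}{g_v(j)}\,\xi_{p(v)}\Big)^2 .
\]
Indeed, the cross terms on the two sides are identical, and the
coefficients of $\xi_v^2$ agree by \eqref{eq:g}. So, given
$u_1,\ldots,u_j$, the variables $x_v-a_vx_{p(v)}/g_v(j)$ are independent
with variances $1/g_v(j)$. The one at the root is $x_o$, whence
$\tilde d=1/g_o(N)$. They are obtained from $\ve{x}$ by a triangular map
of determinant one, whence
\[
h(\ve{x}|u_1,\ldots,u_j)=\frac12\sum_v\log\frac{2\pi e}{g_v(j)}.
\]
Finally,
$\sum_{i>j}\tilde R_i=h(\ve{x}|u_1,\ldots,u_j)-h(\ve{x}|\ve{u})$ by the
chain rule. \done

\subsection{An Outer Bound}\label{sec:outer}

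Call an array of real numbers $s_v(j)$, with $v\in V$ and $0\le j\le N$,
a {\em profile} if
\begin{align}
1\le s_v(j)&\le s_v(N) &&\text{for all $v$ and $j$,}\label{eq:P1}\\
s_v(j)&\le1+\sum_{c\in\ch(v)}a_c^2\Big(1-\frac1{s_c(j)}\Big)
&&\text{whenever }v\notin\{v_1,\ldots,v_j\}.\label{eq:P2}
\end{align}
Every code has a profile, in which $\frac n2\log s_v(j)$ is the
information that the first $j$ messages carry about $X_v$ given
$X_{p(v)}$. This leads to a bound of the same shape as \eqref{eq:corner}.

\begin{lemma}\label{lemma:outer}
If a code achieves $(\ve{R},d)$, then there is a profile with
\begin{equation}\label{eq:outer}
d\ge\frac1{s_o(N)},\qquad
\sum_{i>j}R_i\ge\frac12\sum_{v\in V}\log\frac{s_v(N)}{s_v(j)}
\quad(0\le j<N).
\end{equation}
\end{lemma}
\prf See Appendix~\ref{app:outer}. \done

The next lemma compares \eqref{eq:corner} with \eqref{eq:outer} term by
term. It regards $s_v(N)$ as a budget for $g_v$. For $i=1,\ldots,N$ in
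turn, $\lambda_i$ is raised from zero until some node on the path from
$v_i$ to the root has reached its budget.

\begin{lemma}\label{lemma:match}
For every profile there are precisions
$\lambda_1,\ldots,\lambda_N\in[0,\infty)$ such that $g_o(N)=s_o(N)$ and
\begin{equation}\label{eq:match}
\frac{g_v(N)}{g_v(j)}\le\frac{s_v(N)}{s_v(j)}
\qquad\text{for all $v$ and $j$.}
\end{equation}
\end{lemma}
\prf See Appendix~\ref{app:match}. \done

\subsection{Main Result}\label{sec:main}

\begin{theorem}\label{thm:tree}
For every finite Gauss-Markov tree, every choice of root, and every
placement of the encoders at nodes,
\[
\RDs=\Co(\RDin).
\]
\end{theorem}
\prf Pass to the normal form of Claim~\ref{claim:normal}. By
Lemma~\ref{lemma:BT}, and because $\Co(\RDin)$ is closed, we need only
show that a tuple $(\ve{R},d)$ achieved by a code lies in $\Co(\RDin)$. If
it does not, there are $\mu_1,\ldots,\mu_N,\nu$ with
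\begin{equation}\label{eq:sep}
\sum_i\mu_iR_i+\nu d<\sum_i\mu_i\tilde R_i+\nu\tilde d
\qquad\text{for all }(\tilde{\ve{R}},\tilde d)\in\RDin.
\end{equation}
These coefficients are nonnegative, since $\RDin$ is nonempty and closed
under increasing any coordinate. Number the encoders so that
$\mu_1\le\cdots\le\mu_N$, and put $\mu_0=0$.

With this numbering, Lemma~\ref{lemma:outer} gives a profile,
Lemma~\ref{lemma:match} gives precisions, and Lemma~\ref{lemma:corner}
gives a point $(\tilde{\ve{R}},\tilde d)\in\RDin$. It satisfies
$\tilde d\le d$ and $\sum_{i>j}\tilde R_i\le\sum_{i>j}R_i$ for every $j$.
Hence $\nu\tilde d\le\nu d$ and
\[
\sum_i\mu_i(R_i-\tilde R_i)
=\sum_{j=0}^{N-1}(\mu_{j+1}-\mu_j)\sum_{i>j}(R_i-\tilde R_i)\ \ge\ 0,
\]
contradicting \eqref{eq:sep}. \done

A complete binary tree with one encoder at each leaf gives
\cite[Theorem~1]{TVW}, including the case of vanishing noise variances.

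\section{Application to the Many-Help-One Problem}\label{sec:mho}

Return to the problem of the introduction, with $\RDs$ and $\RDin$ defined
as above and $y_1$ as the variable to be estimated. The sources are {\em
embedded} in a Gauss-Markov tree if each of them is one of its variables.
The tree may contain other variables as well.

\begin{theorem}\label{thm:mho}
If $y_1,\ldots,y_N$ can be embedded in a finite Gauss-Markov tree, then
the rate-distortion region of the many-help-one problem is $\Co(\RDin)$.
\end{theorem}
\prf Choose the node of $y_1$ as the root, place encoder $i$ at the node
of $y_i$, and apply Theorem~\ref{thm:tree}. \done

\section{Comparison with the Original Proof}\label{sec:compare}

Several ingredients are inherited. The splitting of the rate over the
nodes comes from \cite{TVW}, where $\frac12\log s_v(N)$ is called a
noise-quantization rate. Weighted sum rates and corner points are used
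there too. Recursions equivalent to \eqref{eq:g} appear in
\cite{Oohama09,TVW}, and amount to Gaussian elimination on a tree.
Inequality \eqref{eq:P2} is the key inequality of the CEO problem
\cite{Oohama05,PTR}, applied conditionally as in \cite{TVW}. We prove it
in full, using the Fisher information method that Ekrem and Ulukus
\cite{EU} and Wang and Chen \cite{WC} applied to the vector CEO problem.
The rule for choosing the precisions is in the spirit of Edmonds' greedy
algorithm \cite{Edmonds}, although no result on polymatroids is used.

The contribution here is Lemma~\ref{lemma:match}, together with the form
of outer bound to which it applies. They remove three parts of the proof
in \cite{TVW}.
\begin{itemize}
\item {\em Optimization of the outer bound.} In \cite{TVW}, the
information carried by a subset of the messages is replaced by an upper
bound made of nested compositions of the CEO inequality. The resulting
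region is matched to the inner bound by choosing a near-minimizer,
minimizing a second objective, and perturbing. We keep the true values
$s_v(j)$, and with them the inequality $s_v(j)\le s_v(N)$. The comparison
can then be made one node at a time, for explicit test channels.
\item {\em Reduction to complete binary trees.} Condition \eqref{eq:P2} is
simply dropped at a node once an encoder there has had its turn, and the
greedy rule never needs it at such a node. So encoders do not have to be
moved to leaves.
\item {\em Passage to the limit.} The outer bound of \cite{TVW} requires
positive noise variances, while moving an encoder to a leaf creates
noiseless edges. That gap is closed in \cite{TVW} by compactness and a
semicontinuity theorem of Chen and Wagner \cite{CW}. Since we allow
encoders at any node, noiseless edges can just be contracted.
\end{itemize}

\appendix

\section{Proof of Lemma~\ref{lemma:outer}}\label{app:outer}

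We use two classical inequalities.
\begin{itemize}
\item If $Z$ is standard normal in $\real^n$ and $W$ is any random
variable, then
\begin{equation}\label{eq:shannon}
\E\big\|Z-\E[Z|W]\big\|^2\ \ge\ n\,e^{-2I(Z;W)/n}.
\end{equation}
This holds because $h(Z|W)\le h(Z-\E[Z|W])$ and the white Gaussian has the
largest entropy for a given second moment.
\item Stam's inequality \cite{Stam,DCT}: if $f$ is a smooth positive
density on $\real^n$ with finite second moment and finite Fisher
information $J(f)=\int f\,\|\nabla\log f\|^2$, then
\begin{equation}\label{eq:stam}
h(f)\ \ge\ \frac n2\log\frac{2\pi e\,n}{J(f)}.
\end{equation}
\end{itemize}

Fix a code. Collect the messages sent from the subtree of $v$ up to stage
$j$, and define the array $s$, by
\[
D_v(j)=\big(C_i:\ i\le j,\ v_i\in T(v)\big),\qquad
\frac n2\log s_v(j)=I\big(X_v;D_v(j)\,\big|\,X_{p(v)}\big).
\]
These mutual informations are finite, nonnegative and nondecreasing in
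$j$, so \eqref{eq:P1} holds. When $j$ is fixed we omit it from the
notation.

For a child $c$ of $v$, the pair $(Z_c,D_c)$ is a function of $X_v$ and of
the noises in $T(c)$. The sets $T(c)$ are disjoint, and their noises are
independent of $(X_v,X_{p(v)})$. Therefore:
\begin{quote}
$(\ast)$\quad Given $(X_v,X_{p(v)})$, the pairs $(Z_c,D_c)$,
$c\in\ch(v)$, are independent, and their conditional laws depend only on
$X_v$.
\end{quote}

\subsection{Rates and Distortion}

The tuple $D_v$ consists of the $D_c$, $c\in\ch(v)$, and of messages that
are functions of $X_v$. So $(\ast)$ gives
\[
\frac n2\log s_v=H(D_v|X_{p(v)})-\sum_{c\in\ch(v)}H(D_c|X_v).
\]
When we sum over $v$, every entropy cancels except $H(D_o)$. Thus
\[
\frac n2\sum_v\log s_v(j)=H(C_1,\ldots,C_j).
\]
The rate bounds in \eqref{eq:outer} follow from
\[
n\sum_{i>j}R_i\ \ge\ H(C_{j+1},\ldots,C_N)\ \ge\
H(C_1,\ldots,C_N)-H(C_1,\ldots,C_j).
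\]
The distortion bound is \eqref{eq:shannon} with $Z=X_o$ and
$W=(C_1,\ldots,C_N)$.

\subsection{The Inequality at a Node}

It remains to prove \eqref{eq:P2}. Fix $j$ and
$v\notin\{v_1,\ldots,v_j\}$, so that $D_v=(D_c)_{c\in\ch(v)}$. Let
$\varphi$ be the standard normal density on $\real^n$. For a child $c$,
and a value $\delta$ of $D_c$ that has positive probability, put
\[
\ell_c(\delta|x)=\prob(D_c=\delta|X_v=x)
=\int\prob(D_c=\delta|X_c=y)\,\varphi(y-a_cx)\,dy .
\]
The first factor of the integrand is bounded and is not almost everywhere
zero. Hence $\ell_c$ is positive and smooth in $x$, and differentiating
under the integral gives
\[
\nabla_x\log\ell_c(\delta|x)=a_c\,\E[Z_c|X_v=x,D_c=\delta].
\]
Write $M_c=\E[Z_c|X_v,D_c]$. By $(\ast)$ and Bayes' rule, the conditional
density $f$ of $Z_v$ given $(X_{p(v)},D_v)$ is
\[
f(z)\ \propto\ \varphi(z)\prod_{c\in\ch(v)}
\ell_c\big(D_c\,\big|\,a_vX_{p(v)}+z\big).
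\]
It is smooth, positive, and at most a multiple of $\varphi$, and
\[
(\nabla\log f)(Z_v)=-Z_v+\sum_{c\in\ch(v)}a_cM_c .
\]
Given $(X_v,X_{p(v)})$, the vector $Z_v$ is fixed, while by $(\ast)$ the
$M_c$ are independent with means $\E[Z_c|X_v]=0$. So the terms on the
right are orthogonal, and
\[
\E\,J(f)=n+\sum_{c\in\ch(v)}a_c^2\,\E\|M_c\|^2 .
\]
Since $Z_c$ is independent of $X_v$, we have
$I(Z_c;X_v,D_c)=I(X_c;D_c|X_v)=\frac n2\log s_c$. Hence, by
\eqref{eq:shannon},
\[
\E\|M_c\|^2=n-\E\|Z_c-M_c\|^2\ \le\ n\Big(1-\frac1{s_c}\Big).
\]
Finally, \eqref{eq:stam} and Jensen's inequality give
\[
\frac n2\log s_v=h(Z_v)-\E\,h(f)\ \le\ \frac n2\log\frac{\E\,J(f)}{n}.
\]
The last three displays together are \eqref{eq:P2}. \done

\section{Proof of Lemma~\ref{lemma:match}}\label{app:match}

Let $P_i$ be the path from $v_i$ to the root, including both ends. Say
that $v$ is {\em full at stage $j$} if $g_v(j)=s_v(N)$.

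\subsection{Choosing the Precisions}

We choose $\lambda_1,\lambda_2,\ldots$ in turn while maintaining
\begin{equation}\label{eq:budget}
g_v(j)\le s_v(N)\qquad\text{for all }v.
\end{equation}
This holds at $j=0$, where $g_v(0)=1$. Suppose it holds at stage $j-1$,
and view $g_v(j)$ as a function of $\lambda_j\ge0$. By \eqref{eq:g}, this
function is continuous and nondecreasing, and it starts at $g_v(j-1)$. It
is constant for $v\notin P_j$ and unbounded for $v=v_j$. So there is a
least $\lambda_j\ge0$ at which some node of $P_j$ is full at stage $j$. We
choose this value, which preserves \eqref{eq:budget}.

A full node stays full at all later stages. Consequently:
\begin{itemize}
\item[(a)] if $i\le j$, then $P_i$ contains a node that is full at stage
$j$;
\item[(b)] if $i>j$ and $P_i$ contains a node that is full at stage $j$,
then $\lambda_i=0$.
\end{itemize}

\subsection{Comparing with the Profile}

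Fix $j$. Call $v$ {\em blocked} if some strict ancestor of $v$ is full at
stage $j$.

If $v$ is blocked, then by (b) every encoder $i>j$ with $v_i\in T(v)$ has
$\lambda_i=0$. So $g_v(N)=g_v(j)$, and \eqref{eq:match} follows from
\eqref{eq:P1}.

If $v$ is not blocked, we claim that
\begin{equation}\label{eq:ahead}
g_v(j)\ge s_v(j).
\end{equation}
We argue by induction from the leaves toward the root. If $v$ is full at
stage $j$, then $g_v(j)=s_v(N)\ge s_v(j)$. Otherwise no node on the path
from $v$ to the root is full at stage $j$. Then no child of $v$ is blocked,
and $v\notin\{v_1,\ldots,v_j\}$ by (a). Using \eqref{eq:g}, the induction
hypothesis and \eqref{eq:P2},
\[
g_v(j)=1+\sum_{c\in\ch(v)}a_c^2\Big(1-\frac1{g_c(j)}\Big)
\ \ge\ 1+\sum_{c\in\ch(v)}a_c^2\Big(1-\frac1{s_c(j)}\Big)\ \ge\ s_v(j).
\]
At a leaf the sums are empty, so this also starts the induction.

Now \eqref{eq:ahead} and the bound $g_v(N)\le s_v(N)$ from
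\eqref{eq:budget} give \eqref{eq:match} for the nodes that are not
blocked. The root is never blocked, so the same two inequalities with
$j=N$ give $g_o(N)=s_o(N)$. \done

\begin{thebibliography}{99}

\bibitem{Berger} T.~Berger, ``Multiterminal Source Coding,'' in {\em The
Information Theory Approach to Communications}, CISM Courses and Lectures,
Vol.~229, Springer-Verlag, 1978.

\bibitem{CW} J.~Chen and A.~B.~Wagner, ``Inner Semicontinuity of Gaussian
Rate-Distortion Regions with Applications,'' preprint, as cited in
\cite{TVW}.

\bibitem{DCT} A.~Dembo, T.~M.~Cover and J.~A.~Thomas, ``Information
Theoretic Inequalities,'' {\em IEEE Transactions on Information Theory},
Vol.~37(6), pp.~1501--1518, 1991.

\bibitem{Edmonds} J.~Edmonds, ``Submodular Functions, Matroids, and
Certain Polyhedra,'' in {\em Combinatorial Structures and Their
Applications}, Gordon and Breach, pp.~69--87, 1970.

\bibitem{EU} E.~Ekrem and S.~Ulukus, ``An Outer Bound for the Vector
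Gaussian CEO Problem,'' \texttt{arXiv:1202.0536}, 2012.

\bibitem{Oohama97} Y.~Oohama, ``Gaussian Multiterminal Source Coding,''
{\em IEEE Transactions on Information Theory}, Vol.~43(6),
pp.~1912--1923, 1997.

\bibitem{Oohama05} Y.~Oohama, ``Rate-Distortion Theory for Gaussian
Multiterminal Source Coding Systems with Several Side Informations at the
Decoder,'' {\em IEEE Transactions on Information Theory}, Vol.~51(7),
pp.~2577--2593, 2005.

\bibitem{Oohama09} Y.~Oohama, ``Many-Help-One Problem for Gaussian Sources
with a Tree Structure on Their Correlation,'' \texttt{arXiv:0901.1988},
2009.

\bibitem{PTR} V.~Prabhakaran, D.~Tse and K.~Ramchandran, ``Rate Region of
the Quadratic Gaussian CEO Problem,'' {\em IEEE International Symposium on
Information Theory}, 2004.

\bibitem{Stam} A.~J.~Stam, ``Some Inequalities Satisfied by the Quantities
of Information of Fisher and Shannon,'' {\em Information and Control},
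Vol.~2, pp.~101--112, 1959.

\bibitem{TVW} S.~Tavildar, P.~Viswanath and A.~B.~Wagner, ``The Gaussian
Many-Help-One Distributed Source Coding Problem,''
\texttt{arXiv:0805.1857}, 2008.

\bibitem{Tung} S.-Y.~Tung, {\em Multiterminal Source Coding}, Ph.D.\
dissertation, Cornell University, 1978.

\bibitem{WC} J.~Wang and J.~Chen, ``Vector Gaussian Multiterminal Source
Coding,'' {\em IEEE Transactions on Information Theory}, Vol.~60(9), 2014.

\end{thebibliography}
\end{document}
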